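# What the Nuclear Norm Buys in Sparse Sufficient Dimension Reduction: A Sharp Threshold for Automatic Dimension and Variable Selection

Claude

*Autonomous unpublished manuscript*

## A The question and the setting

### A.1 Background

The SEAS method of Zeng et al. (2024) estimates a sparse central subspace by solving

$$\min_{\mathbf B\in\mathbb R^{p\times H}}\ \tfrac12\operatorname{tr}(\mathbf B^\top\widehat{\boldsymbol\Sigma}\mathbf B)-\operatorname{tr}(\mathbf B^\top\widehat{\mathbf U})+\lambda_1\|\mathbf B\|_{2,1}+\lambda_2\|\mathbf B\|_* . \tag{A.1}$$

The first penalty is meant to select the variables and the second to select the dimension. However, the existing guarantees assume $\lambda_2\le c_2\lambda_1$ and hold equally for $\lambda_2=0$. The dimension is obtained afterwards by thresholding singular values. We ask whether the nuclear norm changes *which variables can be found*, and by how much.

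Lemma G.1 in the supplement of Zeng et al. (2024) suggests that it cannot help. That lemma says that the solution restricted to the true variables solves (A.1) if and only if every inactive row of the gradient has norm at most $\lambda_1$. The "if" part, which is all that their theorem uses, is correct. The "only if" part omits a block of the nuclear norm subdifferential that is present at rank-deficient matrices. We show that this block can absorb about $n$ large noise rows.

Let $\rho$ be the smallest nonzero squared canonical correlation between the predictors and the response features. For sliced inverse regression (SIR), it is the smallest nonzero SIR eigenvalue. Consider a single-index model with standard normal predictors and a bounded number of active variables. The squared size of the weakest recoverable coefficient, multiplied by $n$, is

$$2\log p\quad\text{if }\lambda_2\le c_2\lambda_1,\qquad\text{but}\qquad 2\max\{(1-\rho)\log p,\ \log(p/n)\}\quad\text{if }\lambda_2\text{ is free}.$$

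No sum of a symmetric convex penalty on the row norms and a convex penalty on the singular values does better. The information-theoretic limit is $2(1-\rho)\log p$, so SEAS is optimal exactly when $n\ge p^{\rho-o(1)}$. If the nuclear norm is placed on the fitted values instead, the limit is attained without this restriction on $p$. Both programs then have rank exactly equal to the structural dimension, with no thresholding.

Several lines of earlier work are close to ours. Obozinski et al. (2011) found sharp sample size thresholds for the multivariate group lasso, using the primal–dual witness method of Wainwright (2009), which we also use. Bunea et al. (2012) and She (2017) obtained optimal rates for joint rank and row selection by nonconvex or multi-step methods. For sparse SIR, order-optimal results on support recovery and estimation are due to Neykov et al. (2016) and Lin et al. (2019), respectively. Oymak et al. (2015) showed that a sum of norms needs as many noiseless measurements, in order, as the best single norm. Their result concerns the number of measurements, whereas ours concerns the weakest recoverable row. We are not aware of an earlier sharp selection threshold for (A.1).

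### A.2 Model and assumptions

We observe i.i.d. pairs $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, whose law may change with $n$. We assume that $Y\perp\!\!\!\perp\mathbf X\mid\boldsymbol\beta^\top\mathbf X$, where $\boldsymbol\beta\in\mathbb R^{p\times d}$, $\boldsymbol\beta^\top\boldsymbol\Sigma\boldsymbol\beta=\mathbf I_d$ and $\boldsymbol\Sigma=\mathrm{Cov}(\mathbf X)$. Let $\mathcal A$ be the set of nonzero rows of $\boldsymbol\beta$, and write $s=|\mathcal A|$ and $L=\log p$. The $j$-th row of a matrix $\mathbf M$ is written as a column vector $\mathbf M_j$.

Let $\boldsymbol f(Y)\in\mathbb R^H$ be response features with $\mathrm E(\boldsymbol f\boldsymbol f^\top)=\mathbf I_H$. Let $\rho_1\ge\dots\ge\rho_d=\rho$ be the squared singular values of $\boldsymbol\Gamma=\mathrm E(\boldsymbol\beta^\top\mathbf X\boldsymbol f^\top)$, and put $\eta=\sqrt{1-\rho}$. We make three assumptions.

(A1) $\mathbf X\sim N(\mathbf 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ has unit diagonal and eigenvalues in $[m^{-1},m]$ for a constant $m$.

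(A2) The dimension $d$ is fixed, $d<H$, and $\rho_0\le\rho<1$ for a constant $\rho_0>0$.

(A3) $n,p\to\infty$, $s\le p/2$ and $s(s+H+L)=o(n)$.

The target of (A.1) is $\mathbf B^\star=\boldsymbol\Sigma^{-1}\mathrm E(\mathbf X\boldsymbol f^\top)=\boldsymbol\beta\boldsymbol\Gamma$. Its weakest active row has norm $b_{\min}=\min_{j\in\mathcal A}\|\mathbf B^\star_j\|$.

The selection theorem of Zeng et al. (2024) also assumes normal predictors. It requires bounded $H$, bounded $\|\mathbf B^\star\|$ and $\sqrt n\,b_{\min}\gtrsim\sqrt{sL}$. These requirements force $s^2L=O(n)$, which implies the growth condition in (A3) when $s\to\infty$.

Let $\mathbb X=n^{-1/2}(\mathbf X_1,\dots,\mathbf X_n)^\top$ and $\mathbb Z=\mathbb X\boldsymbol\beta$. We take $\widehat{\boldsymbol\Sigma}=\mathbb X^\top\mathbb X$ and $\widehat{\mathbf U}=\mathbb X^\top\mathbb F$, where $\mathbb F\in\mathbb R^{n\times H}$ is a function of $\mathbb Y=(Y_1,\dots,Y_n)$. Up to a constant, the loss in (A.1) is then $\frac12\|\mathbb F-\mathbb X\mathbf B\|_F^2$. The specific SDR method enters only through two conditions.

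(C1) $\mathbb F^\top\mathbb F=\mathbf I_H$ with probability tending to one, and $\|\mathbb Z^\top\mathbb F-\boldsymbol\Gamma\|=o_P(1)$.

(C2) $(1-\widehat\rho)/(1-\rho)\to1$ in probability, where $\widehat\rho$ is the $d$-th squared singular value of the projection of $\mathbb F$ onto the column space of $\mathbb Z$.

**Lemma A.1.** *Under Assumptions (A1)–(A3), Condition (C1) holds in both of the following cases.*

*(i) (SIR) $Y$ is continuous, the sample is cut into $H=o(n^{1/4})$ slices of equal size, and $\mathbb F$ is $\sqrt{H/n}$ times the slice indicator matrix. Here $f_h$ is $\sqrt H$ times the indicator of the $h$-th population slice.*

*(ii) (PFC and intraslice covariance, orthonormalized) $H$ is fixed, $\mathrm E\|\boldsymbol f\|^4$ is bounded, and $\mathbb F=\mathbb F_0(\mathbb F_0^\top\mathbb F_0)^{-1/2}$, where $\mathbb F_0$ has rows $n^{-1/2}\boldsymbol f(Y_i)$.*

*Condition (C2) follows from (C1) if $\rho$ is bounded away from one. It holds for arbitrary $\rho$ in case (ii) under a normal linear model with $Y$ in the span of $\boldsymbol f$.*

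In case (i), $\sqrt H\,\widehat{\mathbf U}$ is the matrix of slice means. Thus (A.1) is SEAS-SIR up to a common rescaling of $\mathbf B$, $\lambda_1$ and $\lambda_2$.

## B The selection threshold of SEAS

With $\log_+x=\max(\log x,0)$, define

$$\tau(\rho)=\max\Big\{\sqrt{2(1-\rho)\log p},\ \sqrt{2\log_+(p/n)}\Big\},\qquad \nu_k(\rho)=\sqrt{2(1-\rho)\log k}.$$

The first quantity is the penalty level needed to remove the inactive variables. The second is the largest noise among $k$ weak active variables.

**Theorem B.1.** *Assume (A1)–(A3) and (C1), with $\boldsymbol\Sigma=\mathbf I$ and $H=o(L)$. Fix $\epsilon>0$.*

*(i) Suppose that $\sqrt n\,b_{\min}\ge\tau(\rho)+\nu_s(\rho)+2\epsilon\sqrt L$. Take $\sqrt n\,\lambda_1=\tau(\rho)+\epsilon\sqrt L$, and take any $\lambda_2\to0$ such that $\lambda_2\ge1/L$ and $\lambda_2/\sqrt{sL/n}\to\infty$. With probability tending to one, (A.1) has a unique minimizer, with row support $\mathcal A$ and rank $d$.*

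*(ii) If $\lambda_2=0$ and $\tau(\rho)$ is replaced by $\sqrt{2L}$, the conclusions on uniqueness and row support remain true.*

The converse covers more than SEAS. We call a penalty *row–spectral* if it has the form $\phi_1+\phi_2$, where both terms are finite and convex, $\phi_1$ depends only on the unordered row norms, and $\phi_2$ depends only on the singular values. This class contains the group lasso, group SLOPE, the elastic net, and their sums with any Schatten norm.

**Theorem B.2.** *Assume (A1)–(A3) and (C1), with $\boldsymbol\Sigma=\mathbf I$ and $H=o(L)$. Fix $\epsilon>0$, and suppose that $k=k_n\ge1$ active rows satisfy*

$$\sqrt n\,\|\mathbf B^\star_j\|\le\tau(\rho_1)+\nu_k(\rho_1)-\epsilon\sqrt L. \tag{B.1}$$

*Each of the following statements holds with probability tending to one.*

*(i) There is no pair $(\lambda_1,\lambda_2)\in[0,\infty)^2$ for which (A.1) has a minimizer with row support $\mathcal A$.*

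*(ii) If all but $d$ rows of $\mathbf B^\star$ have norm at most $C\sqrt{L/n}$ for a constant $C$, the same is true simultaneously for all row–spectral penalties.*

*(iii) If $\tau(\rho_1)$ is replaced by $\sqrt{2L}$ in (B.1), statement (i) remains true over all pairs with $\lambda_2\le c_2\lambda_1$, for any constant $c_2$.*

Theorem B.2 holds for all tuning parameters at once, so it applies to every data-driven tuning rule. The two theorems match when $\rho_1=\rho_d$ and $\log k=\log s+o(L)$. In particular, when $s=p^{o(1)}$, the threshold is $\tau(\rho)$ for *every* single-index model satisfying the assumptions, whatever the link function.

The two terms of $\tau$ have different origins. In the $d$ informative directions of the response features, the residual variance is at most $1-\rho$. In the other $H-d$ directions it is one. The group lasso must dominate this larger noise in all $p-s$ inactive rows. The nuclear norm can absorb the noise in the redundant directions for about $n$ rows, so $\lambda_1$ only has to exceed the $n$-th largest noise row.

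## C Penalizing the fitted values

The term $\log(p/n)$ can be removed by changing the matrix to which the nuclear norm is applied. Consider the convex program

$$\min_{\mathbf B\in\mathbb R^{p\times H}}\ \tfrac12\operatorname{tr}(\mathbf B^\top\widehat{\boldsymbol\Sigma}\mathbf B)-\operatorname{tr}(\mathbf B^\top\widehat{\mathbf U})+\lambda_1\|\mathbf B\|_{2,1}+\lambda_2\|\widehat{\boldsymbol\Sigma}^{1/2}\mathbf B\|_* . \tag{C.1}$$

The last norm equals $\|\mathbb X\mathbf B\|_*$. Chen et al. (2013) penalized the singular values of the fitted matrix in non-sparse reduced-rank regression. Tan et al. (2018) used a covariance-weighted nuclear norm constraint in sparse SIR. Our concern is the effect of this penalty on variable selection.

We now allow correlated predictors and many slices, and we let $\rho$ tend to one at any speed. With $\|\cdot\|_\infty$ the maximum absolute row sum, we use the uniform version of the irrepresentable condition.

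(A4) $\|\boldsymbol\Sigma_{\mathcal A^c\mathcal A}\boldsymbol\Sigma_{\mathcal A\mathcal A}^{-1}\|_\infty\le1-\alpha$ for a constant $\alpha\in(0,1]$.

**Theorem C.1.** *Assume (A1)–(A4), (C1) and (C2), and let $\kappa=\|\boldsymbol\Sigma_{\mathcal A\mathcal A}^{-1}\|_\infty$. For constants $\epsilon,c>0$, take*

$$\lambda_1=\frac{(1+\epsilon)\,\eta\,(\sqrt{2L}+\sqrt H)}{\alpha\sqrt n},\qquad 1-\eta\le\lambda_2\le\sqrt\rho-c\eta .$$

*Suppose that $b_{\min}\ge(1+\epsilon)\kappa\{\lambda_1+\nu_s(\rho)/\sqrt n\}$. With probability tending to one, (C.1) has a unique minimizer $\widehat{\mathbf B}$, with row support $\mathcal A$ and rank $d$. Moreover, the projections onto the column spaces of $\widehat{\mathbf B}$ and $\boldsymbol\beta$ satisfy*

$$\|\mathbf P_{\widehat{\mathbf B}}-\mathbf P_{\boldsymbol\beta}\|_F=O_P\Big(\sqrt{(1-\rho)\,s(H+\log p)/n}\Big).$$

The choice $\lambda_2=1-\eta$ is always admissible, because $\sqrt\rho-(1-\eta)\ge\eta(1-\eta)\ge\eta\rho_0/2$. The program (C.1) therefore multiplies the whole group lasso noise level $\sqrt{2L}+\sqrt H$ by $\sqrt{1-\rho}$. Both the signal requirement and the subspace error vanish as $\rho\to1$.

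## D Further discussion on the thresholds

We compare the methods over single-index models that satisfy (A1)–(A3) and (C1), with $\boldsymbol\Sigma=\mathbf I$, $s\ge2$, and fixed $H$ and $\rho$. We say that $t=t_n$ is the *threshold* of a method if two statements hold for every $\epsilon\in(0,1)$:

- Whenever $\sqrt n\,b_{\min}\ge(1+\epsilon)t$, the suitably tuned method recovers $\mathcal A$ with probability tending to one.
- Along some sequence of models with $\sqrt n\,b_{\min}\ge(1-\epsilon)t$, the recovery probability tends to zero however the method is tuned.

**Corollary D.1.** *The thresholds are $\nu_s(\rho)+\sqrt{2T}$, where $T$ is given in Table D.1.*

| Method | $T$ |
|---|---|
| Group lasso, or SEAS with $\lambda_2\le c_2\lambda_1$ | $\log p$ |
| SEAS, or the best row–spectral penalty | $\max\{(1-\rho)\log p,\ \log(p/n)\}$ |
| Program (C.1) | $(1-\rho)\log p$ |
| The best of all estimators | $(1-\rho)\log p$ |

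Table D.1: Sharp thresholds for exact variable selection in single-index models.

For example, let $\rho=0.9$, $n=p^{0.8}$ and $s$ be bounded. SEAS then finds coefficients whose squares are five times smaller than the group lasso requires, and (C.1) gains a further factor of two.

The lower bound in the last row is the familiar one for linear regression (Butucea et al., 2018; Ndaoud and Tsybakov, 2020), and we include a short proof for completeness. Other routes may also reach it. Examples are re-estimating the response scores in a second step, or whitening the residuals as in the multivariate square-root lasso (van de Geer and Stucky, 2016; Massias et al., 2020). We do not analyze them.

Our results have three limitations. The sharp constants are asymptotic and are proved for $\boldsymbol\Sigma=\mathbf I$ and $H=o(\log p)$. The prescribed tuning depends on $\rho$, as the lasso's depends on the noise level. Finally, Theorem B.2 concerns the row support of the minimizer and does not cover post-processing of it.

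## E Preparation for proofs

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $\sigma_i(\cdot)$ for the $i$-th singular value. The columns of $\mathbb X$ are $\mathbf x_j$, and $\mathbb X_{\mathcal A}$ collects those with $j\in\mathcal A$. For other matrices, a single index set selects rows.

The projections onto the column spaces of $\mathbb X_{\mathcal A}$ and $\mathbb Z$ are $\mathbf P_{\mathcal A}$ and $\mathbf P_{\mathbb Z}$, with complements $\mathbf Q_{\mathcal A}$ and $\mathbf Q_{\mathbb Z}$. The matrix $\mathbf Q_\beta$ projects $\mathbb R^s$ onto the orthogonal complement of the column space of $\boldsymbol\beta_{\mathcal A}$. We put $r=\sqrt{s(H+L)/n}=o(1)$. Statements about random quantities hold with probability tending to one.

**Proposition E.1.** *(Wainwright, 2019, Theorems 2.26 and 6.1) If $\mathbf g\sim N(\mathbf 0,\mathbf I)$ and $\mathbf M$ is fixed, then $\mathbb P(\|\mathbf M^\top\mathbf g\|>\|\mathbf M\|_F+t\|\mathbf M\|)\le e^{-t^2/2}$ for $t\ge0$. Under (A1) and (A3), $\|\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}-\boldsymbol\Sigma_{\mathcal A\mathcal A}\|=O_P(\sqrt{s/n})$.*

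By a union bound, any $N$ standard normal vectors satisfy

$$\max_j\|\mathbf M^\top\mathbf g_j\|\le\|\mathbf M\|_F+\|\mathbf M\|\big(\sqrt{2\log N}+L^{1/4}\big) \tag{E.1}$$

with probability at least $1-e^{-\sqrt L/2}$.

**Proposition E.2.** *(Watson, 1992; Cai et al., 2010) If $\mathbf T$ has compact singular value decomposition $\mathbf U_1\mathbf D_1\mathbf V_1^\top$, then*

$$\partial\|\mathbf T\|_*=\{\mathbf U_1\mathbf V_1^\top+\mathbf W_\perp:\ \mathbf U_1^\top\mathbf W_\perp=\mathbf 0,\ \mathbf W_\perp\mathbf V_1=\mathbf 0,\ \|\mathbf W_\perp\|\le1\}.$$

*If $\mathbf N-\mathbf T\in t\,\partial\|\mathbf T\|_*$, then $\mathbf T=\mathbf N\mathbf K$ with $\mathbf K=\sum_i\{1-t/\sigma_i(\mathbf N)\}_+\mathbf v_i\mathbf v_i^\top$. The sum runs over the nonzero singular values of $\mathbf N$, with right singular vectors $\mathbf v_i$.*

We next decompose the least squares estimator on $\mathcal A$. Let

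$$\widehat{\boldsymbol\Gamma}=(\mathbb Z^\top\mathbb Z)^{-1}\mathbb Z^\top\mathbb F,\qquad \mathbf E=\mathbf Q_{\mathbb Z}\mathbb F,\qquad \widetilde{\mathbf B}=\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}^{-1}\mathbb X_{\mathcal A}^\top\mathbb F=\boldsymbol\beta_{\mathcal A}\widehat{\boldsymbol\Gamma}+\boldsymbol\Delta,$$

where $\boldsymbol\Delta=\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}^{-1}\mathbb X_{\mathcal A}^\top\mathbf E$. By (C1), in operator norm,

$$\widehat{\boldsymbol\Gamma}=\boldsymbol\Gamma+o_P(1),\qquad \mathbf E^\top\mathbf E=\mathbf I-\mathbb F^\top\mathbf P_{\mathbb Z}\mathbb F=\mathbf I-\boldsymbol\Gamma^\top\boldsymbol\Gamma+o_P(1). \tag{E.2}$$

Let $\mathbf V\in\mathbb R^{H\times d}$ be an orthonormal basis of the row space of $\widehat{\boldsymbol\Gamma}$, and let $\boldsymbol\Pi=\mathbf I-\mathbf V\mathbf V^\top$. Then $\mathbf E^\top\mathbf E\,\boldsymbol\Pi=\boldsymbol\Pi$ and $\widehat\eta:=\|\mathbf E\mathbf V\|=\sqrt{1-\widehat\rho}=\eta+o_P(1)$.

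**Lemma E.1.** *We have $\|\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}^{-1}\boldsymbol\Sigma_{\mathcal A\mathcal A}\|_\infty=1+o_P(1)$. With $\omega=\max_j(\boldsymbol\Sigma_{\mathcal A\mathcal A}^{-1})_{jj}$, we also have*

$$\sqrt n\|\boldsymbol\Delta\|_{2,\infty}=O_P(\sqrt{H+L}),\qquad \sqrt n\|\boldsymbol\Delta\mathbf V\|_{2,\infty}\le\widehat\eta\{\sqrt{2\omega\log s}+o_P(\sqrt L)\}.$$

*In particular, $\|\boldsymbol\Delta\|_F=O_P(r)$ and $\|\boldsymbol\Delta\mathbf V\|_F=\widehat\eta\,O_P(r)$.*

*Proof of Lemma E.1.* For an $s\times s$ matrix, $\|\cdot\|_\infty\le\sqrt s\|\cdot\|$. The first claim thus follows from Proposition E.1 and $s^2=o(n)$.

Write $\mathbb X_{\mathcal A}=\mathbb Z\boldsymbol\beta_{\mathcal A}^\top\boldsymbol\Sigma_{\mathcal A\mathcal A}+\mathbb X^\circ$. The rows of $\sqrt n\,\mathbb X^\circ$ are i.i.d. centered normal with covariance at most $\boldsymbol\Sigma_{\mathcal A\mathcal A}$. They are independent of $\mathbb Z$ by normality, and hence of $(\mathbb Z,\mathbb Y)$ by sufficiency of $\boldsymbol\beta^\top\mathbf X$.

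Since $\mathbb Z^\top\mathbf E=\mathbf 0$, the $j$-th row of $\sqrt n\,\boldsymbol\Sigma_{\mathcal A\mathcal A}^{-1}\mathbb X_{\mathcal A}^\top\mathbf E$ equals $\mathbf E^\top\boldsymbol\zeta_j$. Here $\boldsymbol\zeta_j\sim N(\mathbf 0,\omega_j\mathbf I_n)$ is independent of $(\mathbb Z,\mathbb Y)$, and $\omega_j\le\omega\le m$. Apply (E.1) conditionally with $\mathbf M=\mathbf E$ and with $\mathbf M=\mathbf E\mathbf V$, using $\|\mathbf E\|\le1$ and $\|\mathbf E\mathbf V\|_F\le\sqrt d\,\widehat\eta$. Left multiplication by $\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}^{-1}\boldsymbol\Sigma_{\mathcal A\mathcal A}$ increases these row bounds by a factor of at most $1+o_P(1)$. □

**Lemma E.2.** *Let $\boldsymbol\Sigma=\mathbf I$. On an enlarged probability space, there are i.i.d. vectors $\mathbf g_1,\dots,\mathbf g_p\sim N(\mathbf 0,\mathbf I_n)$, independent of $(\mathbb Z,\mathbb Y)$, such that uniformly in $j$,*

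$$\mathbb F^\top\mathbf x_j=\mathbf B^\star_j+n^{-1/2}\mathbb F^\top\mathbf g_j+o_P(1)\|\boldsymbol\beta_j\|,\qquad \mathbb Z^\top\mathbf x_j=\boldsymbol\beta_j+n^{-1/2}\mathbb Z^\top\mathbf g_j+O_P(n^{-1/2})\|\boldsymbol\beta_j\|.$$

*In particular, $\|(\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}-\mathbf I)\boldsymbol\beta_{\mathcal A}\|_{2,\infty}=O_P(\sqrt{L/n})$.*

*Proof of Lemma E.2.* Let $\mathbb Z'$ be a copy of $\mathbb Z$ independent of the data. Let the $\mathbf g_j$ be the columns of $\sqrt n\{\mathbb X(\mathbf I-\boldsymbol\beta\boldsymbol\beta^\top)+\mathbb Z'\boldsymbol\beta^\top\}$. They have the stated law, and $\mathbf x_j=n^{-1/2}\mathbf g_j+(\mathbb Z-\mathbb Z')\boldsymbol\beta_j$. The expansions follow from (C1), $\|\mathbb F^\top\mathbb Z'\|=O_P(\sqrt{H/n})$ and $\mathbb Z^\top(\mathbb Z-\mathbb Z')=\mathbf I+O_P(n^{-1/2})$. The last claim follows from (E.1). □

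The next lemma is a form of the theorem of Davis and Kahan (1970).

**Lemma E.3.** *Let $\widehat{\mathbf V}$ contain the top $d$ right singular vectors of $\mathbf N$, and let $\widehat{\boldsymbol\Pi}=\mathbf I-\widehat{\mathbf V}\widehat{\mathbf V}^\top$. If $\sigma_d(\mathbf N)>\|\mathbf N\boldsymbol\Pi\|$, then*

$$\|\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\|\le\frac{\|\boldsymbol\Pi\mathbf N^\top\mathbf N\mathbf V\|}{\sigma_d^2(\mathbf N)-\|\mathbf N\boldsymbol\Pi\|^2}.$$

*If the left side is $o_P(1)$, then $\|\widehat{\mathbf V}^\top\widehat{\boldsymbol\Gamma}^\top\boldsymbol\beta_j\|\ge\{1-o_P(1)\}\|\mathbf B^\star_j\|$ uniformly in $j$.*

*Proof of Lemma E.3.* Let $\boldsymbol\Lambda$ be the diagonal matrix of the top $d$ squared singular values. Then

$$\boldsymbol\Pi\widehat{\mathbf V}\boldsymbol\Lambda=\boldsymbol\Pi\mathbf N^\top\mathbf N\mathbf V\mathbf V^\top\widehat{\mathbf V}+(\boldsymbol\Pi\mathbf N^\top\mathbf N\boldsymbol\Pi)\boldsymbol\Pi\widehat{\mathbf V}.$$

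Take norms and use $\|\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\|=\|\boldsymbol\Pi\widehat{\mathbf V}\|$. For the second claim, note that $\widehat{\mathbf V}\widehat{\mathbf V}^\top\widehat{\boldsymbol\Gamma}^\top=\boldsymbol\Gamma^\top+o_P(1)$ and $\|\boldsymbol\beta_j\|\le\|\mathbf B_j^\star\|/\sqrt{\rho_0}$. □

**Lemma E.4.** *Let $\psi$ be convex, $\lambda_1>0$ and $\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}\succ\mathbf 0$. Suppose that $\widehat{\mathbf B}$ vanishes outside $\mathcal A$ and that*

$$\mathbb X^\top(\mathbb F-\mathbb X\widehat{\mathbf B})-\lambda_1\mathbf R\in\partial\psi(\widehat{\mathbf B}),$$

*where $\mathbf R\in\partial\|\widehat{\mathbf B}\|_{2,1}$ and $\|\mathbf R_j\|<1$ for $j\notin\mathcal A$. Then $\widehat{\mathbf B}$ is the unique minimizer of $\frac12\|\mathbb F-\mathbb X\mathbf B\|_F^2+\lambda_1\|\mathbf B\|_{2,1}+\psi(\mathbf B)$.*

*Proof of Lemma E.4.* The objective at $\mathbf B$ exceeds that at $\widehat{\mathbf B}$ by at least $\frac12\|\mathbb X(\mathbf B-\widehat{\mathbf B})\|_F^2+\lambda_1(\|\mathbf B\|_{2,1}-\langle\mathbf R,\mathbf B\rangle)$. Both terms are nonnegative. If the second is zero, then $\mathbf B$ vanishes outside $\mathcal A$. If the first is also zero, then $\mathbf B=\widehat{\mathbf B}$. □

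## F Proof of Theorem B.1

We first study the problem restricted to the active rows, and then extend its subgradients to the inactive rows. In this section, $r\asymp\sqrt{sL/n}$.

**Part I: The active rows**

Let $\mathbf G\in\mathbb R^{s\times H}$ solve (A.1) restricted to the rows in $\mathcal A$, and put $\mathbf D=\widetilde{\mathbf B}-\mathbf G$. There are $\mathbf R\in\partial\|\mathbf G\|_{2,1}$ and $\mathbf W\in\partial\|\mathbf G\|_*$, chosen as functions of $(\mathbb X_{\mathcal A},\mathbb Y)$, such that $\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}\mathbf D=\lambda_1\mathbf R+\lambda_2\mathbf W$. Hence $\|\mathbf D\|\le2(\lambda_1\sqrt s+\lambda_2)=o(1)$. Define

$$\mathbf N=\mathbf G+\lambda_2\mathbf W=\boldsymbol\beta_{\mathcal A}\widehat{\boldsymbol\Gamma}+\boldsymbol\Delta+(\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}-\mathbf I)\mathbf D-\lambda_1\mathbf R. \tag{F.1}$$

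By Lemma E.1, $\|\mathbf N-\boldsymbol\beta_{\mathcal A}\widehat{\boldsymbol\Gamma}\|=O_P(r)$. Thus $\sigma_d(\mathbf N)\ge\sqrt{\rho_0}/2>\lambda_2$ and $\sigma_{d+1}(\mathbf N)\le\|\mathbf N\boldsymbol\Pi\|=O_P(r)$. Lemma E.3 gives $\|\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\|=O_P(r)$.

By Proposition E.2, $\mathbf G=\mathbf N\mathbf K$ with $\|\mathbf K\|\le1$. In case (i) we have $r=o(\lambda_2)$, so $\mathbf G$ has rank exactly $d$.

In both cases, $\|\mathbf Q_\beta\mathbf G\|\le\|\mathbf Q_\beta\mathbf N\|=O_P(r)$, and therefore $\|\mathbf Q_\beta\mathbf D\|=O_P(r)$. By Lemma E.2 and $s^2=o(n)$,

$$\|(\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}-\mathbf I)\mathbf D\|_{2,\infty}\le\|(\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}-\mathbf I)\boldsymbol\beta_{\mathcal A}\|_{2,\infty}\|\mathbf D\|+\|\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}-\mathbf I\|\,\|\mathbf Q_\beta\mathbf D\|=o_P(\sqrt{L/n}).$$

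Combining this bound with (F.1) and Lemmas E.1 and E.3, we obtain, uniformly in $j\in\mathcal A$,

$$\sqrt n\|\widehat{\mathbf V}^\top\mathbf N_j\|\ge\{1-o_P(1)\}\sqrt n\,b_{\min}-\nu_s(\rho)-\sqrt n\lambda_1-o_P(\sqrt L)>0.$$

The columns of $\widehat{\mathbf V}$ are eigenvectors of $\mathbf K$ with positive eigenvalues. Hence every row of $\mathbf G$ is nonzero.

**Part II: The inactive rows**

The residual matrix is $\widehat{\mathbf E}=\mathbb F-\mathbb X_{\mathcal A}\mathbf G=\mathbf E+\mathbb X_{\mathcal A}(\mathbf D-\boldsymbol\Delta)$. It satisfies $\|\widehat{\mathbf E}\|\le1+o_P(1)$ and $\|\widehat{\mathbf E}\widehat{\mathbf V}\|\le\eta+o_P(1)$.

For $j\notin\mathcal A$, let $\mathbf z_j=\widehat{\mathbf E}^\top\mathbf x_j$. These columns $\mathbf x_j$ are independent of $(\mathbb X_{\mathcal A},\mathbb Y)$. By (E.1) and $H=o(L)$,

$$\sqrt n\max_{j\notin\mathcal A}\|\mathbf z_j\|\le\sqrt{2L}+o_P(\sqrt L),\qquad \sqrt n\max_{j\notin\mathcal A}\|\widehat{\mathbf V}^\top\mathbf z_j\|\le\eta\sqrt{2L}+o_P(\sqrt L). \tag{F.2}$$

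In case (ii), the first bound and Lemma E.4 finish the proof.

In case (i), let $\mathcal J=\{j\notin\mathcal A:\|\mathbf z_j\|\ge\lambda_1\}$. We have $\sqrt n\lambda_1/\|\widehat{\mathbf E}\|-\sqrt H>\tau(\rho)+\epsilon\sqrt L/2$. Proposition E.1 therefore gives

$$\mathrm E(|\mathcal J|\mid\mathbb X_{\mathcal A},\mathbb Y)\le p\exp\{-\log_+(p/n)-\epsilon^2L/8\}\le np^{-\epsilon^2/8}.$$

By Markov's inequality, (F.2) and $\lambda_2\ge1/L$,

$$\sum_{j\in\mathcal J}\|\mathbf z_j\|^2=O_P(Lp^{-\epsilon^2/8})=o_P(\lambda_2^2). \tag{F.3}$$

We extend $\mathbf R$ and $\mathbf W$ to the inactive rows by setting

$$\lambda_2\mathbf W_j=1\{j\in\mathcal J\}\,\widehat{\boldsymbol\Pi}\mathbf z_j,\qquad \lambda_1\mathbf R_j=\mathbf z_j-\lambda_2\mathbf W_j.$$

Then $\|\mathbf R_j\|<1$. For $j\notin\mathcal J$ this holds by definition, and for $j\in\mathcal J$ it follows from the second bound in (F.2).

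Let $\widehat{\mathbf B}$ be $\mathbf G$ padded with zero rows. The extended $\mathbf W$ has the form in Proposition E.2, where $\lambda_2\mathbf W_\perp$ equals $\mathbf N\widehat{\boldsymbol\Pi}$ on $\mathcal A$ and has rows $\widehat{\boldsymbol\Pi}\mathbf z_j$ on $\mathcal J$. The matrix $\mathbf W_\perp$ annihilates $\widehat{\mathbf V}$. It is also orthogonal to the left singular vectors of $\widehat{\mathbf B}$, because these are the top $d$ left singular vectors of $\mathbf N$ padded with zeros. Finally, (F.3) and $\|\mathbf N\widehat{\boldsymbol\Pi}\|=O_P(r)$ give $\|\mathbf W_\perp\|=o_P(1)$. Thus $\mathbf W\in\partial\|\widehat{\mathbf B}\|_*$, and Lemma E.4 completes the proof. □

## G Proof of Theorem B.2

We need two lemmas. The first describes the subgradients of a row–spectral penalty. The second shows that a normal sample in dimension $o(\log p)$ fills a ball, which lets us treat all penalties at once.

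Suppose that $\widehat{\mathbf B}$ is a minimizer for a row–spectral penalty and has row support $\mathcal A$. Then $\widehat{\mathbf U}-\widehat{\boldsymbol\Sigma}\widehat{\mathbf B}=\mathbf R+\mathbf W$ for some $\mathbf R\in\partial\phi_1(\widehat{\mathbf B})$ and $\mathbf W\in\partial\phi_2(\widehat{\mathbf B})$. Put

$$\mathbf G=\widehat{\mathbf B}_{\mathcal A},\qquad \ell=\min_{j\in\mathcal A}\frac{\langle\mathbf R_j,\widehat{\mathbf B}_j\rangle}{\|\widehat{\mathbf B}_j\|},\qquad \mathbf M=\widehat{\mathbf B}+\mathbf R+\mathbf W=\widehat{\mathbf U}-(\widehat{\boldsymbol\Sigma}-\mathbf I)\widehat{\mathbf B}.$$

For SEAS, $\ell=\lambda_1$.

**Lemma G.1.** *The following statements hold.*

*(a) For $j\notin\mathcal A$, $\|\mathbf R_j\|\le\ell$ and $\widehat{\mathbf B}\mathbf W_j=\mathbf 0$.*

*(b) For $j\in\mathcal A$, $\ell+\|\widehat{\mathbf B}_j\|\le\|\mathbf M_j\|$.*

*(c) $\|\mathbb X_{\mathcal A}\mathbf G\|_F^2+\|\mathbf W\|\,\|\mathbf G\|\le\langle\widehat{\mathbf U}_{\mathcal A},\mathbf G\rangle$.*

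*Proof of Lemma G.1.* Move an active row $j'$ of $\widehat{\mathbf B}$ to an inactive position $j$, and rotate it into the direction of $\mathbf R_j$. This does not change $\phi_1$, so the subgradient inequality gives $\|\mathbf R_j\|\,\|\widehat{\mathbf B}_{j'}\|\le\langle\mathbf R_{j'},\widehat{\mathbf B}_{j'}\rangle$. Hence $\|\mathbf R_j\|\le\ell$, and in particular $\ell\ge0$.

Similarly, $\langle\mathbf W,\mathbf O_1\widehat{\mathbf B}\mathbf O_2\rangle\le\langle\mathbf W,\widehat{\mathbf B}\rangle$ for all orthogonal $\mathbf O_1$ and $\mathbf O_2$. Maximizing over $\mathbf O_1$ with $\mathbf O_2=\mathbf I$ gives $\|\widehat{\mathbf B}\mathbf W^\top\|_*=\operatorname{tr}(\widehat{\mathbf B}\mathbf W^\top)$. So $\widehat{\mathbf B}\mathbf W^\top$ is symmetric and positive semidefinite. Its inactive rows vanish, and therefore so do its inactive columns $\widehat{\mathbf B}\mathbf W_j$. This proves (a).

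Its diagonal entries $\langle\mathbf W_j,\widehat{\mathbf B}_j\rangle$ are nonnegative. Thus $\langle\mathbf M_j,\widehat{\mathbf B}_j\rangle\ge\|\widehat{\mathbf B}_j\|^2+\ell\|\widehat{\mathbf B}_j\|$, which proves (b).

Aligning the singular vectors through $\mathbf O_1$ and $\mathbf O_2$ gives $\|\mathbf W\|\,\|\mathbf G\|\le\langle\mathbf W,\widehat{\mathbf B}\rangle$. Taking the inner product of the optimality condition with $\widehat{\mathbf B}$, and using $\langle\mathbf R,\widehat{\mathbf B}\rangle\ge0$, proves (c). □

**Lemma G.2.** *Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$ be i.i.d. standard normal vectors in a space of dimension at most $q=o(L)$. Let $N\le p$, and let $K$ be an integer with $1\le K\le(N+1)/2$. Fix $\delta>0$. With probability tending to one, every $\mathbf x$ with $\|\mathbf x\|^2\le2\log(N/K)$ is within $4\delta\sqrt L$ of at least $K$ of the $\boldsymbol\xi_j$.*

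*Proof of Lemma G.2.* Let $u=\delta\sqrt L$ and $a=\sqrt{2\log(N/K)}$. Since $q=o(L)$, we have $\pi:=\mathbb P(\|\boldsymbol\xi_1\|\le u)\to1$. By Markov's inequality, with probability at least $2\pi-1$, more than $N/2$ of the points have norm at most $u$. Their number is then at least $K$, which settles all $\mathbf x$ with $\|\mathbf x\|\le3u$.

Suppose now that $a>3u$. Take a $u$-net of the ball of radius $a-2u$ with at most $(1+3/\delta)^q=p^{o(1)}$ points. For a net point $\mathbf y$, translating the normal density and applying Jensen's inequality gives

$$\mathbb P(\|\boldsymbol\xi_1-\mathbf y\|\le u)\ge\pi e^{-\|\mathbf y\|^2/2}\ge\pi e^{-(a^2-4u^2)/2}=\pi(K/N)p^{2\delta^2}.$$

The number of sample points within $u$ of $\mathbf y$ is thus binomial, with mean at least $Kp^{2\delta^2}/2\ge2K$ for large $p$. By the Chernoff bound, it is less than $K$ with probability at most $\exp(-p^{2\delta^2}/16)$. Every $\mathbf x$ with $\|\mathbf x\|\le a$ is within $3u$ of the net, so a union bound finishes the proof. □

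In the rest of this section, each $O_P$ or $o_P$ term is bounded by a random variable that depends on neither the penalty nor the minimizer.

**Part I: An expansion for the weak and inactive rows**

Since $\widehat{\mathbf U}_{\mathcal A}=\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}\widetilde{\mathbf B}$, Lemma E.1 gives $\|\widehat{\mathbf U}_{\mathcal A}-\boldsymbol\beta_{\mathcal A}\widehat{\boldsymbol\Gamma}\|_F=O_P(r)$. Hence $\|\widehat{\mathbf U}_{\mathcal A}\|_F=O_P(1)$. Lemma G.1(c) then yields

$$\|\mathbf G\|_F=O_P(1),\qquad \|\mathbf W\|\le\|\widehat{\mathbf U}_{\mathcal A}\|_*=O_P(\sqrt H),\qquad \|\mathbf M_{\mathcal A}-\boldsymbol\beta_{\mathcal A}\widehat{\boldsymbol\Gamma}\|_F=O_P(r). \tag{G.1}$$

We claim that

$$\|\mathbf Q_\beta\mathbf G\|\le O_P(r)+\ell\sqrt s. \tag{G.2}$$

For SEAS, $\mathbf W_{\mathcal A}\in\lambda_2\partial\|\mathbf G\|_*$. Proposition E.2 gives $\mathbf G=(\mathbf M_{\mathcal A}-\mathbf R_{\mathcal A})\mathbf K$ with $\|\mathbf K\|\le1$. Since $\|\mathbf R_{\mathcal A}\|\le\ell\sqrt s$, the claim follows from (G.1).

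In case (ii), let $\mathcal S\subseteq\mathcal A$ index the $d$ exceptional rows, and let $\mathbf P_{\mathcal S}$ be the corresponding coordinate projection in $\mathbb R^s$. By assumption, $\|\boldsymbol\beta_{\mathcal A\setminus\mathcal S}\|_F=O(r)$. Lemma G.1(b) and (G.1) then give $\|\widehat{\mathbf B}_{\mathcal A\setminus\mathcal S}\|_F=O_P(r)$. Both $\mathbf P_{\mathcal S}$ and $\boldsymbol\beta_{\mathcal A}$ have rank $d$, so $\|\mathbf Q_\beta\mathbf P_{\mathcal S}\|=\|\boldsymbol\beta_{\mathcal A\setminus\mathcal S}\|=O(r)$. The claim follows again.

Let $\mathbf C=\boldsymbol\beta_{\mathcal A}^\top\mathbf G$ and $\boldsymbol\Psi=\mathbb F-\mathbb Z\mathbf C$. Then $\|\boldsymbol\Psi\|=O_P(1)$, and for every $j$,

$$\mathbf M_j=\mathbb F^\top\mathbf x_j-\mathbf C^\top(\mathbb Z^\top\mathbf x_j-\boldsymbol\beta_j)-(\mathbf Q_\beta\mathbf G)^\top(\widehat{\boldsymbol\Sigma}-\mathbf I)_{\mathcal Aj}.$$

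Proposition E.1 and (E.1) give $\max_j\|(\widehat{\boldsymbol\Sigma}-\mathbf I)_{\mathcal Aj}\|=O_P(\sqrt{(s+L)/n})$. By (G.2) and (A3), the last term above is $o_P(1)(\sqrt{L/n}+\ell)$.

Let $\mathcal V$ be the span of the columns of $\mathbb Z$ and $\mathbb F$. Let $\boldsymbol\xi_j$ be the projection onto $\mathcal V$ of the vector $\mathbf g_j$ from Lemma E.2. Given $(\mathbb Z,\mathbb Y)$, the $\boldsymbol\xi_j$ are i.i.d. standard normal in $\mathcal V$, whose dimension is at most $d+H=o(L)$. We write $e_n$ for any error bounded by $o_P(1)(\sqrt L+\sqrt n\,\ell)$. By Lemma E.2,

$$\sqrt n\,\mathbf M_j=\sqrt n\,\mathbf B^\star_j+\boldsymbol\Psi^\top\boldsymbol\xi_j+e_n \tag{G.3}$$

uniformly over the rows with $\sqrt n\|\mathbf B_j^\star\|\le3\sqrt L$. These include all inactive rows and all rows satisfying (B.1).

If $\mathbf x$ lies in the column space of $\mathbf E$, then $\mathbf x\in\mathcal V$ and $\boldsymbol\Psi^\top\mathbf x=\mathbf E^\top\mathbf x$, whatever the penalty. By (E.2), $\sigma_H(\mathbf E)=\sqrt{1-\rho_1}+o_P(1)$. Since $\delta$ in Lemma G.2 is arbitrary, the approximation error from that lemma can be absorbed into $e_n$.

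**Part II: The inactive rows force $\ell$ to be large**

For a unit vector $\mathbf v\in\mathbb R^H$, apply Lemma G.2 to the $p-s$ inactive rows at the point

$$\mathbf x=\sqrt{2\log\{(p-s)/K\}}\;\mathbf E\mathbf v/\|\mathbf E\mathbf v\|,$$

with $\mathbf x=\mathbf 0$ if $\mathbf E\mathbf v=\mathbf 0$. By (G.3) and Lemma G.1(a), simultaneously for all $\mathbf v$, at least $K$ inactive rows satisfy

$$\sqrt n\,\ell+\sqrt n\,\mathbf v^\top\mathbf W_j\ge\sqrt n\,\mathbf v^\top\mathbf M_j\ge\|\mathbf E\mathbf v\|\sqrt{2\log\{(p-s)/K\}}-e_n. \tag{G.4}$$

Among any $K$ rows, at least one has $|\mathbf v^\top\mathbf W_j|\le\|\mathbf W\|/\sqrt K$. We use (G.4) in three ways.

1. Take $K=1$ and $\mathbf v$ in the row space of $\widehat{\mathbf B}$. Then $\mathbf v^\top\mathbf W_j=0$ by Lemma G.1(a). Hence $\sqrt n\,\ell\ge\sqrt{2(1-\rho_1)L}-e_n$.

2. Take $\mathbf v$ in the range of $\boldsymbol\Pi$, which is nontrivial because $H>d$. Then $\|\mathbf E\mathbf v\|=1$. If $n\le(p-s)/2$, take $K=n$. Since $\|\mathbf W\|=o_P(\sqrt L)$ by (G.1), we get $\sqrt n\,\ell\ge\sqrt{2\log_+(p/n)}-e_n$. If $n>(p-s)/2$, then $p/n<4$ and this bound is trivial.

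3. In case (iii), take $\mathbf v$ as in step 2 and $K=\lceil L\rceil$. Since $\|\mathbf W\|\le\lambda_2\le c_2\ell$, we get $\sqrt n\,\ell\ge\sqrt{2L}-e_n$.

Let $\tau^\ast=\tau(\rho_1)$ in cases (i) and (ii), and $\tau^\ast=\sqrt{2L}$ in case (iii). We have shown that

$$\sqrt n\,\ell\ge\tau^\ast-o_P(\sqrt L). \tag{G.5}$$

**Part III: The weak rows force $\ell$ to be small**

The $k$ weak vectors $\sqrt n\,\mathbf B_j^\star$ lie in a $d$-dimensional ball of radius $a=\tau^\ast+\nu_k(\rho_1)-\epsilon\sqrt L\le3\sqrt L$. Cover this ball by at most $(1+6\sqrt L)^d$ unit balls with centers in it. One of them, with center $\mathbf b$, contains $N\ge1$ of these vectors, where $\sqrt{2\log N}\ge\sqrt{2\log k}-o(\sqrt L)$. This choice is deterministic.

Consider the ball of radius $\sqrt{2\log N}$ in the column space of $\mathbf E$. Its image under $\mathbf E^\top$ contains the ball of radius $\sigma_H(\mathbf E)\sqrt{2\log N}$ in $\mathbb R^H$. So some $\mathbf x$ in it satisfies

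$$\|\mathbf b+\mathbf E^\top\mathbf x\|\le\{a-\nu_k(\rho_1)\}_++o_P(\sqrt L).$$

Apply Lemma G.2 to these $N$ rows with $K=1$. By (G.3) and Lemma G.1(b), one of them gives

$$\sqrt n\,\ell\le\sqrt n\|\mathbf M_j\|\le(\tau^\ast-\epsilon\sqrt L)_++e_n. \tag{G.6}$$

Finally, $a>0$ and $\nu_k(\rho_1)\le\tau^\ast$ imply that $\tau^\ast\ge\epsilon\sqrt L/2$. Thus (G.6) gives $\sqrt n\,\ell\le\tau^\ast-\epsilon\sqrt L/2+o_P(\sqrt L)$. This contradicts (G.5) on an event that does not depend on the penalty and whose probability tends to one. □

## H Proof of Theorem C.1

By (C2), $\widehat\eta=\eta\{1+o_P(1)\}$ and $\sqrt{\widehat\rho}=\sqrt\rho+o_P(\eta)$. We also have $\lambda_1\sqrt s=O(\eta r)$ and $\lambda_2\ge1-\eta\ge\rho_0/2$.

**Part I: The rank**

Let $\mathbf G$ solve (C.1) restricted to the rows in $\mathcal A$, and let $\mathbf T=\mathbb X_{\mathcal A}\mathbf G$. There are $\mathbf R\in\partial\|\mathbf G\|_{2,1}$ and $\mathbf W_0\in\partial\|\mathbf T\|_*$, chosen as functions of $(\mathbb X_{\mathcal A},\mathbb Y)$, such that $\mathbb X_{\mathcal A}^\top(\mathbb F-\mathbf T-\lambda_2\mathbf W_0)=\lambda_1\mathbf R$. Define

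$$\overline{\mathbf B}=\widetilde{\mathbf B}-\lambda_1\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}^{-1}\mathbf R,\qquad \mathbf S=\lambda_1\mathbb X_{\mathcal A}\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}^{-1}\mathbf R,\qquad \mathbf N=\mathbb X_{\mathcal A}\overline{\mathbf B}=\mathbf P_{\mathcal A}\mathbb F-\mathbf S.$$

Then $\mathbf N-\mathbf T=\lambda_2\mathbf P_{\mathcal A}\mathbf W_0$, and $\mathbf P_{\mathcal A}\mathbf W_0$ also belongs to $\partial\|\mathbf T\|_*$. Proposition E.2 gives $\mathbf T=\mathbf N\mathbf K$, and hence $\mathbf G=\overline{\mathbf B}\mathbf K$.

We have $\mathbf P_{\mathcal A}\mathbb F=\mathbf P_{\mathbb Z}\mathbb F+\mathbb X_{\mathcal A}\boldsymbol\Delta$, and the two summands have orthogonal column spaces. By Lemma E.1,

$$\|\mathbf S\|=O_P(\eta r),\qquad \|\mathbb X_{\mathcal A}\boldsymbol\Delta\|=O_P(r),\qquad \|\mathbb X_{\mathcal A}\boldsymbol\Delta\mathbf V\|=O_P(\eta r).$$

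It follows that

$$\sigma_d(\mathbf N)\ge\sqrt{\widehat\rho}-\|\mathbf S\|=\sqrt\rho-o_P(\eta)>\lambda_2,\qquad \sigma_{d+1}(\mathbf N)\le\|\mathbf N\boldsymbol\Pi\|=O_P(r)<\lambda_2.$$

So $\mathbf G$ has rank $d$. Moreover,

$$\mathbf N^\top\mathbf N=\mathbb F^\top\mathbf P_{\mathbb Z}\mathbb F+\boldsymbol\Delta^\top\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}\boldsymbol\Delta+O_P(\eta r),$$

and $\boldsymbol\Pi$ annihilates the first term. Hence $\|\boldsymbol\Pi\mathbf N^\top\mathbf N\mathbf V\|=O_P(\eta r)$, and Lemma E.3 gives

$$\|\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\|=O_P(\eta r). \tag{H.1}$$

**Part II: The active rows and the subspace**

By (H.1), Lemma E.1 and $1\le\omega\le\kappa$,

$$\|\boldsymbol\Delta\widehat{\mathbf V}\|_{2,\infty}\le\kappa\,\nu_s(\rho)/\sqrt n+o_P(\lambda_1),\qquad \|\widehat{\boldsymbol\Sigma}_{\mathcal A\mathcal A}^{-1}\mathbf R\|_{2,\infty}\le\kappa\{1+o_P(1)\}.$$

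Lemma E.3 now gives, uniformly in $j\in\mathcal A$,

$$\|\widehat{\mathbf V}^\top\overline{\mathbf B}_j\|\ge\{1-o_P(1)\}b_{\min}-\{1+o_P(1)\}\kappa\{\lambda_1+\nu_s(\rho)/\sqrt n\}>0.$$

So every row of $\mathbf G$ is nonzero.

The column space of $\mathbf G$ is that of $\overline{\mathbf B}\widehat{\mathbf V}$. The same bounds give $\|\mathbf Q_\beta\overline{\mathbf B}\widehat{\mathbf V}\|\le\|\boldsymbol\Delta\widehat{\mathbf V}\|+O_P(\lambda_1\sqrt s)=O_P(\eta r)$. Also, $\sigma_d(\overline{\mathbf B}\widehat{\mathbf V})\ge\sigma_d(\mathbf N)/\|\mathbb X_{\mathcal A}\|$, which is bounded away from zero. This proves the subspace bound for $\mathbf G$.

**Part III: The inactive rows**

Let $\delta=\min(\epsilon,\rho_0)/2$ and $\theta=\lambda_2-\delta\eta$. Then $0\le\theta\le1$ and $1-\theta\le(1+\delta)\eta$. Define $\mathbf W$ by

$$\lambda_2\mathbf W=\mathbf N-\mathbf T+\theta\,\mathbf Q_{\mathcal A}\mathbb F\widehat{\boldsymbol\Pi}.$$

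This matrix has the form in Proposition E.2, with

$$\lambda_2\mathbf W_\perp=\mathbf N\widehat{\boldsymbol\Pi}+\theta\,\mathbf Q_{\mathcal A}\mathbb F\widehat{\boldsymbol\Pi}=\theta\,\mathbb F\widehat{\boldsymbol\Pi}+(1-\theta)\mathbf P_{\mathcal A}\mathbb F\widehat{\boldsymbol\Pi}-\mathbf S\widehat{\boldsymbol\Pi}.$$

The first expression shows that $\mathbf W_\perp$ is orthogonal to both singular spaces of $\mathbf T$. In the second, $\|\mathbb F\|=1$ and $\|\mathbf P_{\mathcal A}\mathbb F\widehat{\boldsymbol\Pi}\|\le\sigma_{d+1}(\mathbf N)+\|\mathbf S\|=O_P(r)$. Hence $\lambda_2\|\mathbf W_\perp\|\le\theta+O_P(\eta r)\le\lambda_2$, and $\mathbf W\in\partial\|\mathbf T\|_*$.

The part of the residual left to the row penalty is

$$\widehat{\mathbf E}=\mathbb F-\mathbf T-\lambda_2\mathbf W=\mathbf Q_{\mathcal A}\mathbf E(\mathbf I-\theta\widehat{\boldsymbol\Pi})+\mathbf S,$$

and it satisfies $\mathbb X_{\mathcal A}^\top\widehat{\mathbf E}=\lambda_1\mathbf R$. Since $\mathbf E^\top\mathbf E\,\boldsymbol\Pi=\boldsymbol\Pi$, we have $\|\mathbf E(\mathbf I-\theta\boldsymbol\Pi)\|=\max(\widehat\eta,1-\theta)$. By (H.1),

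$$\|\widehat{\mathbf E}\|\le\{1+\delta+o_P(1)\}\eta.$$

For $j\notin\mathcal A$, write $\mathbf x_j=\mathbb X_{\mathcal A}\boldsymbol\Sigma_{\mathcal A\mathcal A}^{-1}\boldsymbol\Sigma_{\mathcal Aj}+\boldsymbol\varphi_j$. The vector $\boldsymbol\varphi_j$ is independent of $(\mathbb X_{\mathcal A},\mathbb Y)$, and its entries are i.i.d. centered normal with variance at most $1/n$. By (A4) and (E.1),

$$\max_{j\notin\mathcal A}\|\widehat{\mathbf E}^\top\mathbf x_j\|\le(1-\alpha)\lambda_1+\{1+\delta+o_P(1)\}\frac{\eta(\sqrt H+\sqrt{2L})}{\sqrt n}<\lambda_1.$$

Lemma E.4 with $\psi(\mathbf B)=\lambda_2\|\mathbb X\mathbf B\|_*$ shows that $\mathbf G$, padded with zero rows, is the unique minimizer of (C.1). □

## I Proof of Lemma A.1 and Corollary D.1

### I.1 Proof of Lemma A.1

In case (i), let $\mathbb F_0$ have rows $n^{-1/2}\boldsymbol f(Y_i)$. Since $\|\boldsymbol f\|^2=H$, we have $\mathrm E\|\mathbb Z^\top\mathbb F_0-\boldsymbol\Gamma\|_F^2\le dH/n$.

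Let $N_h$ count the responses below the population quantile of order $h/H$. At most $\sum_{h<H}|N_h-nh/H|$ observations have different sample and population slices, and this sum has mean at most $H\sqrt n/2$. Each such observation contributes $2H/n$ to $\|\mathbb F-\mathbb F_0\|_F^2$. Hence $\mathrm E\|\mathbb F-\mathbb F_0\|_F^2\le H^2/\sqrt n\to0$, and (C1) follows.

In case (ii), Chebyshev's inequality gives $\mathbb F_0^\top\mathbb F_0=\mathbf I+o_P(1)$ and $\mathbb Z^\top\mathbb F_0=\boldsymbol\Gamma+o_P(1)$, which imply (C1).

By (E.2), $\widehat\rho=\rho+o_P(1)$. This gives (C2) when $\rho$ is bounded away from one. In the normal linear model, $\boldsymbol\beta^\top\mathbf X$ is a multiple of $Y$ plus an independent $N(0,\eta^2)$ error. The squared distance from $\mathbb Z$ to the column space of $\mathbb F$ is therefore distributed as $\eta^2\chi^2_{n-H}/n$. It also equals $(1-\widehat\rho)\|\mathbb Z\|^2$, so (C2) holds. □

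### I.2 Proof of Corollary D.1

The sufficiency statements follow from Theorem B.1 and from Theorem C.1 with $\alpha=\kappa=1$.

For the converses, let $Y=\boldsymbol\theta^\top\mathbf X+\eta\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $\mathbf X$. Let $b=(1-\epsilon)t/\sqrt n$, where $t$ is the claimed threshold. Set $\theta_1=\{\rho-(s-1)b^2\}^{1/2}$, set $\theta_j=b$ on a set of $s-1$ other coordinates, and set the remaining coordinates to zero. By (A3), $\theta_1\ge b$ for large $n$.

Let $\boldsymbol f$ consist of the normalized Hermite polynomials of degrees $1,\dots,H$. Since $Y\sim N(0,1)$ and $\mathrm E(\mathbf X\mid Y)=\boldsymbol\theta Y$, we have $\mathbf B^\star=(\boldsymbol\theta,\mathbf 0,\dots,\mathbf 0)$. Condition (C1) holds by Lemma A.1. Theorem B.2 with $k=s-1$ then gives the converses for the first two rows of Table D.1.

For the last two rows, $t=\eta(\sqrt{2L}+\sqrt{2\log s})$. Draw the set of weak coordinates uniformly at random. The rule that maximizes the probability of exact recovery chooses the set with the smallest residual sum of squares.

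Let $\mathbf e=n^{-1/2}\eta(\varepsilon_1,\dots,\varepsilon_n)^\top$. Exchanging a weak coordinate $j$ with an inactive coordinate $j'$ changes the residual sum of squares, divided by $n$, by

$$b\{b\|\mathbf x_j-\mathbf x_{j'}\|^2-2\mathbf e^\top(\mathbf x_{j'}-\mathbf x_j)\}. \tag{I.1}$$

Since $L=o(n)$, we have $\|\mathbf x_j-\mathbf x_{j'}\|^2=2+o_P(1)$ uniformly. Given $\mathbf e$, the variables $\sqrt n\,\mathbf e^\top\mathbf x_j$ are i.i.d. $N(0,\|\mathbf e\|^2)$, and $\|\mathbf e\|=\eta+o_P(1)$. Hence

$$\sqrt n\max_{j,j'}\mathbf e^\top(\mathbf x_{j'}-\mathbf x_j)=t+o_P(\sqrt L).$$

With probability tending to one, (I.1) is therefore negative for some pair. The average recovery probability of every estimator thus tends to zero, and so does its smallest recovery probability over these models. □
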